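# Skills on Grids: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to represent a policy in a continuous Markov Decision Process (MDP) is to lay a grid over the state-space and give each cell one skill: a fixed distribution over actions that runs until the cell is left. Mankowitz, Mann and Mannor use this representation in Learning Skills via Bootstrapping (LSB), and regard the choice of partition as a mild requirement. We ask how many cells are needed before near-optimal skills exist at all. For Lipschitz MDPs in dimension $d\ge2$, with horizon $H$ and steps of length $O(1/H)$, we prove that the worst-case answer lies between $\Omega(H^{d/2})$ and $O((H\log H)^{d/2})$. If each skill must repeat a single action, the answer is $\Theta(H^d)$. The growth is caused by the shape of the cells, since one fixed partition by oblique hyperplanes serves all of these MDPs at all large horizons. Our proof also shows that memoryless randomized feedback tolerates adversarial measurement errors of nearly the square root of the time step. The classical tolerance is linear in the time step.

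## 1 Introduction

LSB [1] builds a complicated policy from simple parts. It receives a partition of the state-space into $m$ classes and repeatedly retrains one skill per class. In its Mountain Car and Puddle World experiments the partition is a grid, and a skill is a state-independent distribution over actions. The guarantee in [1], and in its successor [2], bounds the limiting error by $m\eta/(1-\gamma)^2$, where $\eta$ is the error made in learning one skill. This leaves open how fine the grid must be for a good combination of skills to exist.

*Resolution:* Consider a physical system controlled at a high rate. The horizon contains $H$ decisions, and each moves the state by about $1/H$. Raising the rate does not change the physical task, so one might expect a grid that works at one rate to work at all higher rates. We show that this fails in the plane, with two actions and constant velocities. A grid turns an oblique decision boundary into a staircase, on which two skills can hand the agent back and forth.

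*Randomization:* A skill that mixes actions can escape such a trap by a random walk, which takes about $(hH)^2$ steps to cross a cell of width $h$. This is a small part of the horizon when $h\ll H^{-1/2}$. Our main result is that this scale is necessary in the worst case and, up to a factor $\sqrt{\log H}$, always sufficient.

Earlier work does not reach this scale, for the following reasons. (1) Bounds for state aggregation [4, 5, 6] depend on how much a value function varies within a class. Here that variation is typically of order $hH$, so they need $h=O(1/H)$ at best. (2) Discontinuous sample-and-hold feedback is known to tolerate measurement errors proportional to the time step [7, 8], which again means $h=O(1/H)$. (3) Nearly optimal patchy feedback [9] has finitely many pieces, but their shapes are designed for the problem. (4) The smooth feedback laws of [10] are nearly optimal in $L^p$ over start states, and uniformly so only under extra regularity of the value function. (5) Randomization is known to help when states are aliased [11], but that observation gives no resolution guarantee.

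**Contributions:** **(1)** We construct skills that are near-optimal from every state, on any partition of mesh $c/\sqrt{H\log H}$. **(2)** We give a domain on which every grid needs $\Omega(H^{d/2})$ cells, or $\Omega(H^d)$ without randomization, even if the grid is tailored to the domain. **(3)** We show that a single oblique partition, independent of the MDP and the horizon, avoids both lower bounds.

## 2 Background

Let $M$ be an MDP with a finite action set, rewards $R(x,a)\in[0,1]$ and discount factor $\gamma$. Write $H=1/(1-\gamma)$ and $\delta=1/H$. The state-space is the torus $\mathbb R^d/\mathbb Z^d$ with its Euclidean metric, identified with $[0,1)^d$. We normalize values to lie in $[0,1]$:
$$U^\pi(x)=\delta\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR(x_t,a_t)\ \Big|\ x_0=x\Big].$$
The optimal value function is $U^*$. As in [1], a policy is judged at its worst start state:
$$\operatorname{loss}(\pi)=\sup_x\big(U^*(x)-U^\pi(x)\big).$$

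**Definition 1.** For $L\ge1$, the class $\mathcal M(d,L,H)$ of **small-step MDPs** consists of those with transitions
$$x_{t+1}=x_t+\delta f(x_t,a_t,\xi_t).$$
Here the $\xi_t$ are i.i.d. exogenous noise variables, $f$ is measurable, $|f|\le L$, and $f(\cdot,a,\xi)$ and $R(\cdot,a)$ are $L$-Lipschitz.

The noise may be absent. We assume neither controllability nor differentiability of $U^*$.

## 3 Skills and Partitions

**Definition 2.** A **simple skill** draws an action from one fixed distribution at every step, and terminates on leaving its class. It is **pure** if that distribution is a point mass. A finite measurable partition **supports loss $\varepsilon$** if some assignment of one simple skill to each class gives a policy with loss at most $\varepsilon$.

The resulting policies are exactly the stationary policies that are constant on each class. The *mesh* of a partition is the largest diameter of a class.

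**Definition 3.** A **grid** is a product of $d$ finite partitions of $[0,1)$ into intervals of arbitrary lengths. In the **Farey partition** $\mathcal F_D$, two states $x,y\in[0,1)^d$ share a class when
$$\lfloor k\cdot x\rfloor=\lfloor k\cdot y\rfloor\qquad\text{for all }k\in\mathbb Z^d\text{ with }\|k\|_\infty\le D.$$

The classes of $\mathcal F_D$ are convex, and their number depends only on $d$ and $D$.

## 4 Softmax Skill Construction

**Algorithm 1**

**Require:** $M$, $U^*$, a partition, integers $K,q\ge1$, and a temperature $\tau\ge0$.

1. Regard $U^*$ as periodic on $\mathbb R^d$, and let $\bar U(z)=\max_y\{U^*(y)-K|y-z|^2\}$.
2. For $z\in q^{-1}\mathbb Z^d$, choose a maximizer $y_z$ and an action $a_z$ that is optimal at $y_z$. Make the choices periodic: $y_{z+n}=y_z+n$ and $a_{z+n}=a_z$ for $n\in\mathbb Z^d$. Put $p_z=2K(y_z-z)$.
3. Round $\bar U(z)$ and the coordinates of $p_z$ to the nearest multiples of $1/q$, obtaining $c_z$ and $\hat p_z$. Put
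$$\psi_z(x)=c_z+\hat p_z\cdot(x-z)-2K|x-z|^2 .$$
4. For each of the $N=q^d$ cosets $i\in q^{-1}\mathbb Z^d/\mathbb Z^d$, define the score $\phi_i=\max_{z\in i}\psi_z$. Let $a_i$ be the action shared by the points of $i$.
5. Put $w_i(x)=e^{\phi_i(x)/\tau}\big/\sum_j e^{\phi_j(x)/\tau}$. If $\tau=0$, put all the weight on the first maximizing index.
6. In each class choose a point $\hat x$. **Return** for that class the skill that draws $i\sim w(\hat x)$ and plays $a_i$.

Lines 1–4 approximate $U^*$ by a maximum of paraboloids. Each carries an action that is good wherever its paraboloid is nearly highest. This use of quadratic convolution comes from nonsmooth feedback design [12, 7, 9]. Line 5 blends the actions, and line 6 freezes the blend on each class. The construction reads $U^*$, because its purpose is to show which partitions admit good skills.

## 5 Analysis

**Theorem 1.** *For all $d\ge1$, $L\ge1$ and $\varepsilon\in(0,1)$ there are $c>0$, $D$ and $H_0$ such that the following hold for every $H\ge H_0$ and every $M\in\mathcal M(d,L,H)$.*

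*(a) Every partition of mesh at most $c/\sqrt{H\log H}$ supports loss $\varepsilon$.*

*(b) Every partition of mesh at most $c/H$ supports loss $\varepsilon$ with pure skills.*

*(c) The partition $\mathcal F_D$ supports loss $\varepsilon$ with pure skills.*

*The loss bound in (a) also holds if $i_t$ is drawn from $w(\hat x_t)$, where an adversary who sees the past chooses $\hat x_t$ within distance $c/\sqrt{H\log H}$ of $x_t$.*

**Theorem 2.** *For every $d\ge2$ there are a constant $L_d$ and a deterministic two-action domain in $\mathcal M(d,L_d,H)$, with $f$ and $R$ independent of $H$, that has the following property. Let $0<\varepsilon\le1/400$ and $H\ge13/\varepsilon$. Every grid that supports loss $\varepsilon$ has at least*
$$\frac1{1200}\sqrt{H/\varepsilon}$$
*intervals on each axis. If it supports this loss with pure skills, it has at least $H/64$ intervals on each axis.*

Fix $d\ge2$, $L\ge L_d$ and $\varepsilon\le1/400$. The two theorems give the number of classes needed for the worst MDP in $\mathcal M(d,L,H)$ as $H\to\infty$:

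| Partition | Skills | Number of classes |
|---|---|---|
| Grid | Pure | $\Theta(H^d)$ |
| Grid | Simple | $\Omega(H^{d/2})$ and $O((H\log H)^{d/2})$ |
| Farey | Pure | $O(1)$ |

Complete proofs are in the appendix. The proof of Theorem 1(a) has three steps. (1) Each nearly maximal score satisfies an approximate Bellman inequality under its own action (Lemma 1). (2) Blending adds a cost of $\tau\log\big(w_i(x_{t+1})/w_i(x_t)\big)$ per step, which measures how much the chosen action raises its own weight. Summing over paths backwards in time shows that this self-reinforcement must expand volume. The state-space has volume one, so the total is small (Lemma 2). (3) Together these bound the excess loss by a multiple of $\tau\log H+h^2H/\tau$, where $h$ is the mesh, and we choose $\tau$ of order $1/\log H$.

The mesh enters as $h^2$ because freezing the blend is charged in relative entropy. This is the source of the square root.

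Step (2) borrows two ideas. Rantzer's density functions certify stability from almost every state by a volume argument, and can be used to blend controllers [13, 14]. Comparing forward and backward path weights is the device behind fluctuation theorems [15]. Lemma 2 combines them into a bound that holds from every state and under measurement error.

Theorem 1(b) is the analogue of the known linear tolerance [7, 8], and is included for comparison. Theorem 1(c) is close to [9]; the addition is that the partition does not depend on the problem. The main new results are Theorems 1(a) and 2.

## 6 A Hard Domain: Ridge World

Let $v=(1,\dots,1)$. The two actions, $+$ and $-$, move the state from $x$ to $x\pm\delta v$. Write $\|u\|$ for the distance from a real number $u$ to the nearest integer, and put $\rho(u)=\min(1,4\|u\|)$. Define the integer linear forms
$$s(x)=x_1-x_2,\qquad \zeta^A(x)=2\sum_{j\ne2}x_j-(2d-3)x_2,\qquad \zeta^B(x)=2x_2-x_1 .$$
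Let $\chi(u)$ equal $1$ for $\|u\|\le3/16$, equal $0$ for $\|u\|\ge5/16$, and be linear in $\|u\|$ in between. The reward is
$$R(x)=\chi(s(x))\,\rho(\zeta^A(x))+\big(1-\chi(s(x))\big)\,\rho(\zeta^B(x)).$$
This domain belongs to $\mathcal M(d,L_d,H)$ for a constant $L_d$ depending only on $d$.

Both actions preserve $s$. Where $\chi=1$, the agent should simply move away from the ridge $\zeta^A=0$. This ridge will force fine resolution on every axis except the second, and the ridge $\zeta^B=0$ will force it on the second.

To see the trap, take $d=2$, so that the first ridge is the line $x_2=2x_1$. Below the line the agent should move up and to the right. Above it the agent should move down and to the left. Both moves lead away from the line.

Inside one column of a grid, however, the policy sees only $x_2$. It must push upward when $x_2$ is low and downward when $x_2$ is high, so at some height it makes no progress. Pure skills oscillate there forever. Randomized skills leave no faster than a random walk.

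## 7 Discussion

Theorem 2 applies to every output of LSB with simple skills, whatever the black box and the number of iterations. On any fixed grid the loss in Ridge World exceeds $1/400$ once the control rate is high enough.

Axis-parallel decision trees do not remove the dependence on the horizon. A partition into $m$ boxes is refined by a grid with at most $2m+1$ intervals per axis, so Theorem 2 forces $m=\Omega(\sqrt H)$. Oblique cuts do remove it, which gives a reason to prefer hyperplane partitions such as those learned in [3].

The results also measure how much temporal abstraction a uniform grid permits in the worst case. Its cells can be about $\sqrt H$ steps wide with randomized skills, and only a bounded number of steps wide with pure ones.

There are several limitations. A factor $\sqrt{\log H}$ per axis separates our bounds, and we have not optimized the dependence on $\varepsilon$, $d$ or $L$. Theorem 1 shows that good skills exist, and does not show that LSB finds them. Theorem 2 concerns the worst start state and makes no claim about an average over start states. Finally, collisions and state-dependent skills, as in the Pinball experiments of [1], are outside our model.

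## A Appendix

### A.1 Proof of Theorem 1

We use the notation of Algorithm 1, together with
$$\bar f(x,a)=\mathbb E f(x,a,\xi),\qquad F_{i,\xi}(x)=x+\delta f(x,a_i,\xi),\qquad W=\max_i\phi_i .$$
The Bellman residual of score $i$ under its own action is
$$b_i(x)=\phi_i(x)-\delta R(x,a_i)-\gamma\,\mathbb E\,\phi_i(F_{i,\xi}(x)).$$
Lemma 1 controls these residuals. Lemma 2 controls the cost of switching between scores.

**Lemma 1.** *Given $d$, $L$ and $\varepsilon\in(0,1)$, there are $K,q,G,D$ and $\kappa,\delta_0>0$ with the following properties. For every $M\in\mathcal M(d,L,H)$ with $\delta\le\delta_0$, the scores are $G$-Lipschitz on the torus, and:*

*(i) $|W-U^*|\le\varepsilon$ everywhere;*

*(ii) if $\phi_i(x)\ge W(x)-\kappa$, then $b_i(x)\le\varepsilon\delta$;*

*(iii) the set $\arg\max_i\phi_i(x)$ is constant on each class of $\mathcal F_D$.*

*Proof.*

**A uniform modulus of continuity.** Let $U_n$ be the $n$th iterate of value iteration from zero. By induction, its Lipschitz constant is at most $(1+L\delta)^n-1$. Also $0\le U^*-U_n\le\gamma^n$. Taking $n=\lceil T/\delta\rceil$ shows that $U^*$ has modulus of continuity
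$$\omega(r)=\inf_{T>0}\big(e^{L(T+1)}r+e^{-T}\big).$$
This depends only on $L$ and tends to zero with $r$. The function $\bar U(z)=\max_u\{U^*(z+u)-K|u|^2\}$ has the same modulus.

**The Bellman inequality at a lattice point.** Put $\omega_K=\omega(K^{-1/2})$. For any $z\in\mathbb R^d$ and any maximizer $y_z$, we have $K|y_z-z|^2\le U^*(y_z)-U^*(z)\le1$. Hence
$$|y_z-z|\le K^{-1/2},\quad |p_z|\le2\sqrt K,\quad K|y_z-z|^2\le\omega_K,\quad 0\le\bar U-U^*\le\omega_K. \tag{1}$$
Using $y_z$ as a candidate in the definition of $\bar U(x)$ gives
$$\bar U(x)\ge\bar U(z)+p_z\cdot(x-z)-K|x-z|^2. \tag{2}$$
Maximality of $y_z$ gives $U^*(y_z+u)\le U^*(y_z)+p_z\cdot u+K|u|^2$ for all $u$. Insert this in the Bellman equation at $y_z$, subtract $\gamma U^*(y_z)$, and divide by $\delta$:
$$U^*(y_z)\le R(y_z,a_z)+\gamma p_z\cdot\bar f(y_z,a_z)+KL^2\delta .$$
We have $\bar U(z)\le U^*(y_z)$ and, by (1), $|p_z|\,|y_z-z|\le2\omega_K$. Therefore
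$$\bar U(z)-R(z,a_z)-\gamma p_z\cdot\bar f(z,a_z)\le LK^{-1/2}+2L\omega_K+KL^2\delta. \tag{3}$$
Fix an integer $K$ with $LK^{-1/2}+2L\omega_K\le\varepsilon/3$, and put $\delta_0=\varepsilon/(9KL^2)$.

Completing the square shows that $\phi_i(x)$ is a constant minus $2K$ times the squared torus distance from $x$ to $z+\hat p_z/(4K)$, for any $z\in i$. So the scores are $G$-Lipschitz with $G=2K\sqrt d$.

**Proving (i).** Put $\kappa=1/q$. In the rest of this proof, $o(1)$ denotes a quantity that tends to zero as $q\to\infty$, uniformly in $M,\delta,x,z$. By (2) and the rounding,
$$\psi_z(x)\le\bar U(x)-K|x-z|^2+\frac{1+\sqrt d\,|x-z|}{q}\le\bar U(x)-\frac K2|x-z|^2+o(1).$$
A lattice point $z$ nearest to $x$ satisfies $\psi_z(x)\ge\bar U(x)-o(1)$. Thus $W=\bar U+o(1)$, and (1) gives (i) for large $q$. The same two estimates show that
$$\psi_z(x)\ge W(x)-\kappa\quad\Longrightarrow\quad|x-z|=o(1). \tag{4}$$

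**Proving (ii).** Lift $x$ to $\mathbb R^d$ and choose $z\in i$ with $\phi_i(x)=\psi_z(x)$. By (4), $\psi_z(x)=\bar U(z)+o(1)$ and $\nabla\psi_z(x)=p_z+o(1)$. Since $\phi_i\ge\psi_z$ everywhere and $\psi_z$ is quadratic,
$$\frac{b_i(x)}\delta\le\psi_z(x)-R(x,a_z)-\gamma\nabla\psi_z(x)\cdot\bar f(x,a_z)+2KL^2\delta .$$
By (3) and (4), the right side is at most $\varepsilon/3+3KL^2\delta+o(1)$. This is at most $\varepsilon$ for large $q$.

**Proving (iii).** Fix $q$ large enough for (i) and (ii), and large enough that (4) gives $|x-z|\le1$. For $x\in[0,1)^d$, only lattice points in $[-1,2]^d$ can then maximize $\psi_z(x)$. For two such points the quadratic terms cancel, and the rounding gives
$$q^2\big(\psi_z(x)-\psi_{z'}(x)\big)=k\cdot x+l,\qquad k=q^2\big(\hat p_z-\hat p_{z'}+4K(z-z')\big)\in\mathbb Z^d,\quad l\in\mathbb Z .$$
By (1), $\|k\|_\infty\le D:=18Kq^2$. Whether $k\cdot x+l\ge0$ is determined by $\lfloor k\cdot x\rfloor$. All these comparisons are therefore constant on each class of $\mathcal F_D$. ∎

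**Lemma 2.** *Let $L\delta\le1/2$ and $\tau>0$, and let the scores be $G$-Lipschitz. Fix any start state $x_0$. At time $t$, let $\hat x_t$ be a measurable function of $(i_0,\xi_0,\dots,i_{t-1},\xi_{t-1})$ lying within distance $h$ of $x_t$. Draw $i_t\sim w(\hat x_t)$, and set*
$$x_{t+1}=F_{i_t,\xi_t}(x_t),\qquad \lambda_t=\log\frac{w_{i_t}(x_{t+1})}{w_{i_t}(x_t)} .$$
*Then for every $n\ge1$,*
$$\mathbb E\sum_{t<n}\lambda_t\le d\log(\sqrt d\,H^2)+n\Big(3dL\delta+\frac{2G\delta^2}\tau+\frac{G^2h^2}{2\tau^2}\Big). \tag{5}$$

*Proof.*

**One step backwards.** Each map $F=F_{i,\xi}$ multiplies distances on the torus by a factor between $1-L\delta$ and $1+L\delta$. It is onto, by the contraction principle applied to its lift. Hence $\int u\circ F\le(1-L\delta)^{-d}\int u$ for measurable $u\ge0$.

Condition on the noise $\xi=(\xi_0,\dots,\xi_{n-1})$, and define
$$(\mathcal T_tu)(y)=\sum_i w_i\big(F_{i,\xi_t}(y)\big)\,u\big(F_{i,\xi_t}(y)\big).$$
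The weights are evaluated after the move. Changing variables separately in each term, and then using $\sum_iw_i=1$, gives
$$\int\mathcal T_tu\le(1-L\delta)^{-d}\sum_i\int w_iu=(1-L\delta)^{-d}\int u. \tag{6}$$

**A shadow trajectory.** Let $C$ be a cube containing $x_0$, of side $r=\delta^2(1+L\delta)^{-n}/\sqrt d$. Draw $\tilde x_0$ uniformly from $C$, independently of everything else. Drive it with the indices and noise of the true trajectory, so that $\tilde x_{t+1}=F_{i_t,\xi_t}(\tilde x_t)$. Then $\tilde x_t$ is within $\delta^2$ of $x_t$ for $t\le n$. Put
$$Z=\prod_{t<n}\frac{w_{i_t}(\tilde x_{t+1})}{w_{i_t}(\hat x_t)} .$$
Given $\xi$ and $\tilde x_0$, the denominator is exactly the probability of the sequence $(i_0,\dots,i_{n-1})$. Summing over these sequences and applying (6) $n$ times,
$$\mathbb E[Z\mid\xi]=r^{-d}\int_C\mathcal T_0\cdots\mathcal T_{n-1}\mathbf 1\le r^{-d}(1-L\delta)^{-dn}.$$
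Jensen's inequality now gives
$$\mathbb E\log Z\le d\log(\sqrt d\,H^2)+dn\log\frac{1+L\delta}{1-L\delta}\le d\log(\sqrt d\,H^2)+3dLn\delta. \tag{7}$$

**Returning to the true trajectory.** We have
$$\sum_{t<n}\lambda_t=\log Z+\sum_{t<n}\log\frac{w_{i_t}(x_{t+1})}{w_{i_t}(\tilde x_{t+1})}+\sum_{t<n}\log\frac{w_{i_t}(\hat x_t)}{w_{i_t}(x_t)} .$$
Each $\log w_i$ is $2G/\tau$-Lipschitz, so every term of the first sum on the right is at most $2G\delta^2/\tau$.

For the second sum, put $u_i=(\phi_i(x_t)-\phi_i(\hat x_t))/\tau$, so that $|u_i|\le Gh/\tau$. Given the past, its $t$th term has mean
$$\log\sum_iw_i(\hat x_t)e^{u_i}-\sum_iw_i(\hat x_t)u_i\le\frac{G^2h^2}{2\tau^2},$$
by Hoeffding's lemma. Adding these bounds to (7) proves (5). ∎

#### A.1.1 Completing the proof

Take the constants of Lemma 1. We prove loss at most $5\varepsilon$, which suffices after rescaling $\varepsilon$.

**Part (a).** Run Algorithm 1 with $\tau>0$ on a partition of mesh at most $h$. The resulting process is that of Lemma 2, with $\hat x_t$ the chosen point in the class of $x_t$. We use nothing else about $\hat x_t$, so the argument also covers an adversary, after conditioning on its private randomness.

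Let $W_\tau=\tau\log\sum_ie^{\phi_i/\tau}$ and $g_i=W_\tau-\phi_i=-\tau\log w_i$. By Lemma 1(i), $W_\tau\ge W\ge U^*-\varepsilon$. Telescoping gives
$$\begin{aligned}W_\tau(x_0)-U^\pi(x_0)&=\sum_{t\ge0}\gamma^t\,\mathbb E\big[W_\tau(x_t)-\delta R(x_t,a_{i_t})-\gamma W_\tau(x_{t+1})\big]\\&=\sum_{t\ge0}\gamma^t\,\mathbb E\big[b_{i_t}(x_t)+\delta g_{i_t}(x_{t+1})+\tau\lambda_t\big].\end{aligned} \tag{8}$$
We bound the three terms in turn.

1. Since $\phi_i\le W\le2$, we always have $b_i\le(2+GL)\delta$. If $\phi_i(x_t)<W(x_t)-\kappa$, then $w_i(\hat x_t)\le e^{-(\kappa-2Gh)/\tau}$. Lemma 1(ii) covers the other indices, so
$$\mathbb E\,b_{i_t}(x_t)\le\delta\big(\varepsilon+(2+GL)Ne^{-(\kappa-2Gh)/\tau}\big).$$

2. The sum $\sum_iw_i(\hat x_t)g_i(\hat x_t)$ is $\tau$ times an entropy, so it is at most $\tau\log N$. Each $g_i$ is $2G$-Lipschitz, so
$$\mathbb E\,g_{i_t}(x_{t+1})\le\tau\log N+2G(h+L\delta).$$

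3. The $\lambda_t$ are bounded, and $\sum_t\gamma^t\lambda_t=\sum_{n\ge1}\delta\gamma^{n-1}\sum_{t<n}\lambda_t$. The weights $\delta\gamma^{n-1}$ form a probability distribution with mean $H$. So $\mathbb E\sum_t\gamma^t\lambda_t$ is at most the right side of (5) with $n$ replaced by $H$.

Substituting in (8), and recalling that $x_0$ is arbitrary,
$$\operatorname{loss}(\pi)\le2\varepsilon+2d\tau\log H+\frac{G^2h^2H}{2\tau}+\mathcal E, \tag{9}$$
where
$$\mathcal E=(2+GL)Ne^{-(\kappa-2Gh)/\tau}+\tau\big(\log N+3dL+d\log\sqrt d\big)+2G(h+L\delta+\delta).$$
Choose
$$\tau=\frac{\varepsilon}{2d\log H},\qquad h=\frac{\varepsilon}{G\sqrt{dH\log H}} .$$
The second and third terms of (9) then both equal $\varepsilon$. The constants $N,G,\kappa$ do not depend on $H$ or $M$, so $\mathcal E\to0$ uniformly as $H\to\infty$. This proves (a).

**Parts (b) and (c).** Take $\tau=0$. If the mesh is at most $\varepsilon\delta/(2G)$, the index $i$ used at $x$ satisfies $\phi_i(x)\ge W(x)-\varepsilon\delta$. On $\mathcal F_D$ it satisfies $\phi_i(x)=W(x)$, by Lemma 1(iii). In both cases, once $\varepsilon\delta\le\kappa$, Lemma 1(ii) and $\phi_i\le W$ give
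$$W(x)\le\delta R(x,a_i)+\gamma\,\mathbb E\,W(F_{i,\xi}(x))+2\varepsilon\delta .$$
Iterating yields $U^\pi\ge W-2\varepsilon\ge U^*-3\varepsilon$. ∎

### A.2 Proof of Theorem 2

Lemma 3 says that every birth-death chain on a finite interval has a start state from which it moves at most diffusively. Its proof is the standard forward-backward martingale argument of Lyons and Zheng [16], in the discrete form used in [17]. Lemma 4 finds such a chain inside one slab of a grid.

**Lemma 3.** *Let $X_t$ be a Markov chain on a finite interval of integers, with steps $\pm1$. For every integer $T\ge1$ there is a state $k$ with*
$$\Pr\Big(\max_{t\le T}|X_t-k|<8\sqrt T\ \Big|\ X_0=k\Big)\ge\tfrac12 .$$

*Proof.* Start from a stationary distribution. The net flow across each edge is zero, so the reversed path $(X_{T-t})_{t\le T}$ has the same law as the original. Let $\Delta(k)\in[-1,1]$ be the mean step from $k$, and put
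$$B_t=X_t-X_0-\sum_{r<t}\Delta(X_r).$$
Define $B'_t$ in the same way from the reversed path. Each is a martingale in its own filtration, with increments of variance at most one. Direct substitution gives
$$2(X_t-X_0)=B_t-B'_T+B'_{T-t}+\Delta(X_0)-\Delta(X_t).$$
By Doob's $L^2$ inequality, $\mathbb E\max_{t\le T}|X_t-X_0|\le(5\sqrt T+2)/2\le4\sqrt T$. Some start state has conditional expectation at most $4\sqrt T$, and Markov's inequality finishes the proof. ∎

Let $I_j=[0,1/16]$ for $j\ne2$, and $I_2=[1/2,9/16]$.

**Lemma 4.** *In Ridge World, let $\alpha\in I_j$, and let $T$ be a positive integer with $2\ell\le T\le H/16$. Suppose that a stationary policy $\pi$ does not depend on coordinate $j$ within the slab $|x_j-\alpha|<\ell\delta$. Suppose also that either $\ell\ge8\sqrt T$, or $\pi$ is deterministic and $\ell\ge2$. Then $\operatorname{loss}(\pi)>T/(20H)$.*

*Proof.*

**A line of start states.** Let $\zeta=\zeta^A$ if $j\ne2$, and $\zeta=\zeta^B$ if $j=2$. In both cases $\zeta(v)=1$ and $\zeta(e_j)=2$, where $e_j$ is the $j$th unit vector. Working in $\mathbb R^d$, define for $k\in\mathbb Z$
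$$x^k=\alpha(2v-e_j)+k\delta(v-e_j),\qquad\theta_k=\pi(+\mid x^k).$$
The point $x^k$ has $j$th coordinate $\alpha$, and $\zeta(x^k)=-k\delta$.

Put $J=\lfloor H/8\rfloor\ge2T$, and let $|k|\le J$. Since $s(x^k)=-(\alpha+k\delta)s(e_j)$, we have $\|s(x^k)\|\le3/16$ if $j\ne2$, and $\|s(x^k)\|\ge5/16$ if $j=2$. The actions preserve $s$, so the reward equals $\rho(\zeta(x))$ along every trajectory from $x^k$.

Let $Y_t$ be the number of $+$ actions minus the number of $-$ actions taken before time $t$. The state at time $t$ is
$$x^k+Y_t\delta v=x^{k+Y_t}+Y_t\delta e_j ,$$
and its ridge coordinate is $\zeta_t=(Y_t-k)\delta$. Whenever $|Y_t|<\ell$, the state lies in the slab, and the agent plays $+$ with probability $\theta_{k+Y_t}$.

**Finding a slow start.** Let $X$ be the chain on $\{-J,\dots,J\}$ that steps up from $k$ with probability $\theta_k$ and down otherwise, except that it always steps inward at the endpoints. There is a start $k$ for which the event
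$$E=\Big\{\max_{t\le T}|X_t-k|<\ell\Big\}$$
has probability at least $1/2$. If $\ell\ge8\sqrt T$, this is Lemma 3. If $\pi$ is deterministic, take the largest $k$ from which $X$ steps up. The chain then alternates between $k$ and $k+1$.

Start the agent at this $x^k$. Couple it to $X$ by drawing one uniform variable per step, and letting each process step up when that variable is below its own upward probability. We claim that on $E$,
$$|\zeta_T|\le|\zeta_0|+\ell\delta\le|\zeta_0|+T\delta/2. \tag{10}$$

1. Suppose $|k|\le J-\ell$. On $E$ the chain avoids the endpoints up to time $T$. By induction $k+Y_t=X_t$ for $t\le T$, and (10) follows.

2. Suppose $k<-(J-\ell)$, so that $k<-T$. On $E$ the chain avoids the upper endpoint. We show by induction that $k+Y_t\le X_t$. The difference is even, so the order could be reversed only from a time at which they are equal. At such a time $|Y_t|<\ell$, so the agent's upward probability is $\theta_{X_t}$, which is at most that of the chain. The order is therefore preserved. It follows that $-T\le Y_T<\ell$, and so $0<\zeta_T<\zeta_0+\ell\delta$.

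3. The case $k>J-\ell$ is symmetric.

**The cost of the delay.** An agent can move away from the ridge until $|\zeta_t|\ge1/4$, and then alternate outward and inward. It earns $\min\big(1,4(|\zeta_0|+t\delta)\big)$ at time $t$. No trajectory from $x^k$ earns more at any time.

On $E$, inequality (10) gives $|\zeta_t|\le|\zeta_0|+t\delta-T\delta/2$ for all $t\ge T$. Since $|\zeta_0|\le1/8$, the policy $\pi$ then earns at least $2T\delta$ less than the optimal agent at every time $t\in[T,H/8]$. There are at least $H/16$ such times, and $\gamma^t\ge1-t\delta\ge7/8$ at each of them. Hence
$$U^*(x^k)-U^\pi(x^k)\ge\frac12\cdot\delta\cdot\frac H{16}\cdot\frac78\cdot2T\delta=\frac{7T}{128H}>\frac T{20H}.\qquad∎$$

#### A.2.1 Completing the proof

Put $T=\lceil20\varepsilon H\rceil$. The assumptions of Theorem 2 give $256\le T\le21\varepsilon H\le H/16$. Take $\ell=8\sqrt T$ for simple skills, and $\ell=2$ for pure skills. In both cases $2\ell\le T$.

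Suppose that a grid supporting loss $\varepsilon$ has $n$ intervals on axis $j$. One of them meets $I_j$ in an interval of length at least $1/(16n)$. Let $\alpha$ be the midpoint of this intersection. If $1/(16n)\ge2\ell\delta$, then Lemma 4 gives loss greater than $T/(20H)\ge\varepsilon$, a contradiction. Therefore $n>H/(32\ell)$.

For pure skills this reads $n>H/64$. For simple skills it gives
$$n>\frac{H}{256\sqrt{21\varepsilon H}}>\frac1{1200}\sqrt{H/\varepsilon}.\qquad∎$$
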